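# The Limits of Importance Weighting for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for off-policy evaluation compute weights from the observed states and actions and then output a weighted sum of the rewards. In bandits, estimators of this form are minimax optimal up to constants. We show that this fails in reinforcement learning, and we determine the size of the failure. Let $H$ be the effective horizon.

(1) In MDPs with $d$ latent states and unrestricted observations, we characterize the error of the best weighting estimator up to universal constants, at every sample size.

(2) For fixed $d$, the best weighting estimator needs $\exp(\Theta(H^{d/(d+2)}\log(1/\varepsilon)))$ trajectories to reach error $\varepsilon$. The lower bound holds with a known behavior policy and a bounded marginalized density ratio.

(3) On the same problems, $O(H^{4d-4}/\varepsilon^2)$ transitions suffice for an estimator that is nonlinear in the rewards, and this power of $H$ is optimal.

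(4) With i.i.d. transitions and a realizable one-dimensional Q-function class, the gap is unbounded. A Q-function learner converges at rate $n^{-1/2}$, while every weighting estimator has constant worst-case error.

## 1 Introduction

Off-policy evaluation (OPE) asks for the return of a target policy, given data collected by another policy. The variance of step-wise importance sampling (IS) can be exponential in the horizon. Marginalized importance sampling (Liu et al., 2018; Xie et al., 2019) aims to remove this *curse of horizon* by finding better weights.

Uehara, Huang and Jiang (2020) showed how much this idea covers. Their minimax weight learning (MWL) recovers step-wise IS, LSTDQ and the tabular model-based estimator under different choices of function classes. They also observed that useful weights can be far from the true density ratio, and asked how to choose weights for the best trade-off between bias and variance. As they noted, the bandit theory of this trade-off has no obvious sequential counterpart.

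That theory has two parts. First, the best weights solve an explicit convex program (Kallus, 2020; Hirshberg and Wager, 2021). Second, weighting loses almost nothing. It is minimax optimal up to a constant over convex reward classes in fixed designs (Donoho, 1994), and for unrestricted rewards with rich contexts (Wang et al., 2017).

We study both parts in MDPs with unknown dynamics. The first has a sequential counterpart, and the second is false.

- (Section 4) With rich observations, optimal weighting is equivalent to a polynomial approximation problem. Step-wise IS with a redesigned discount sequence is optimal, up to a constant, among all weighting estimators.
- (Section 5) We solve that problem for $d$ latent states. The horizon enters the sample complexity through $\exp(H^{d/(d+2)})$.
- (Section 6) The unrestricted minimax sample complexity is polynomial in $H$. Thus, already with two latent states and two actions, the curse of horizon can be broken, but no weighting estimator breaks it.
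- (Section 7) Weighting also fails with i.i.d. transitions, the protocol of Uehara et al., even when $Q^{\pi_e}$ lies on a known line segment.

All proofs are in the appendices.

## 2 Preliminaries

We consider MDPs with finite but arbitrarily large state and action spaces, initial distribution $d_0$, transition kernel $P$, and rewards $r\sim\mathcal R(s,a)$ in $[0,1]$. Let $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. The quantity to be estimated is
$$R_{\pi_e}=(1-\gamma)\sum_{h\ge0}\gamma^h m_h,\qquad m_h:=\mathbb E_{\pi_e}[r_h].$$

**Data.** Until Section 7, we observe $n$ independent trajectories $(s_0,a_0,r_0,\dots,r_{T-1},s_T)$ from a behavior policy $\pi_b$. Both policies are known, and $\pi_e(a|s)\le A\,\pi_b(a|s)$ for an integer $A\ge2$. The objects $d_0,P,\mathcal R$ are unknown. The cumulative ratio in trajectory $i$ is
$$\rho_{i,h}=\prod_{t\le h}\frac{\pi_e(a_{i,t}|s_{i,t})}{\pi_b(a_{i,t}|s_{i,t})}.$$
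We write $w_{\pi_e/\pi_b}$ for the ratio of the two discounted state-action occupancies.

**Latent states.** An MDP has $d$ latent states if there are unknown distributions $q_1,\dots,q_d$ over states such that
$$d_0=\sum_j\nu_jq_j,\qquad P(\cdot|s,a)=\sum_jK(j|s,a)\,q_j,$$
where $\nu$ and $K(\cdot|s,a)$ are probability vectors. It is a *block MDP* if the $q_j$ have disjoint supports and the dynamics and rewards depend on $s$ only through its latent state. Define
$$M_{jj'}=\mathbb E_{s\sim q_j,a\sim\pi_e}[K(j'|s,a)],\qquad v_j=\mathbb E_{s\sim q_j,a\sim\pi_e}[r].$$
The *latent matrix* $M$ is stochastic, and
$$m_h=\nu^\top M^hv,\qquad R_{\pi_e}=\nu^\top G(M)v,\qquad G(z):=\frac{1-\gamma}{1-\gamma z}.\tag{1}$$
Our upper bounds use only (1) and the known ratios. They therefore also hold for POMDPs with $d$ hidden states and memoryless policies.

**Notation.** For $d\ge2$, let $\mathcal P_d$ be the set of all $d\times d$ stochastic matrices. The norm $\|\cdot\|$ is the largest absolute row sum. The symbols $c,C$ denote positive constants that depend only on $d$ and may change between occurrences.

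## 3 Overview of Weighting Methods

**Definition 1.** Let $U$ be the collection of all states and actions in the dataset. A *weighting estimator* has the form
$$\hat R=b(U)+\sum_{i,h}w_{i,h}(U)\,r_{i,h},$$
where $b$ and the $w_{i,h}$ are arbitrary real functions.

Weights may be negative, and may depend on the past, the future and the other trajectories. The definition covers:

- ordinary, step-wise and self-normalized IS;
- reward reweighting by MWL with any function classes, by DualDICE (Nachum et al., 2019), or by FORE (van der Laan and Kallus, 2026);
- LSTDQ, linear fitted-Q evaluation and the tabular model-based estimator;
- Q-MMR (Li and Jiang, 2026).

The only restriction is that the weights do not depend on the rewards. Without it the notion would be vacuous, since the constant weight $R_{\pi_e}/R_{\pi_b}$ is already exact (Uehara et al., 2020, Example 1).

For $\mathcal P\subseteq\mathcal P_d$, consider all instances whose latent matrix lies in $\mathcal P$. Let $\mathrm{Err}_{\rm w}(\mathcal P)$ be the minimax root mean squared error (RMSE) over these instances among weighting estimators. Let $\mathrm{Err}_*(\mathcal P)$ be the same quantity among all estimators.

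| Method | Linear in rewards? | Trajectories for RMSE $\varepsilon$ |
|---|---|---|
| Truncated step-wise IS | Yes | $A^{O(H\log(1/\varepsilon))}$ |
| Best weighting estimator (Section 5) | Yes | $A^{\Theta(H^{d/(d+2)}\log(1/\varepsilon))}$ |
| Moment fitting (Section 6) | No | $O(A^{2d}H^{4d-4}/\varepsilon^2)$ |

*Table 1: Sample sizes over $\mathcal P_d$, for fixed $d$ and $\varepsilon$ below a constant that depends on $d$.*

## 4 Minimax Weighting

**Derivation.** Step-wise IS multiplies $\rho_{i,h}r_{i,h}$ by $(1-\gamma)\gamma^h$, the $h$-th Taylor coefficient of $G$. Any other polynomial $p(z)=\sum_{h<T}p_hz^h$ also gives a weighting estimator,
$$\hat R[p]=\frac1n\sum_{i}\sum_{h<T}p_h\,\rho_{i,h}\,r_{i,h}.\tag{2}$$
By (1), its bias is $\nu^\top(p(M)-G(M))v$. Its variance is at most of order $n^{-1}\sum_hA^{h+1}p_h^2$. Balancing the two leads to the convex program
$$\Psi(\mathcal P)^2:=\inf_{\deg p<T}\Big\{\sup_{M\in\mathcal P}\|p(M)-G(M)\|^2+\frac1n\sum_hA^{h+1}p_h^2\Big\}.\tag{3}$$
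The estimators (2) learn nothing from $U$. Nevertheless, no learned weights improve on them by more than a constant in the worst case.

**Theorem 1.** *Let $\mathcal P\subseteq\mathcal P_d$ contain the identity. For all $n,T,\gamma,A$,*
$$\tfrac1{300}\,\Psi(\mathcal P)^2\le\mathrm{Err}_{\rm w}(\mathcal P)^2\le6\,\Psi(\mathcal P)^2.$$
*The lower bound holds already over block MDPs with $dn^2(T+1)^2$ states and $w_{\pi_e/\pi_b}\le2dA$.*

We make two comments.

1. In the hard instances the marginal ratio is at most $2dA$ at every time step. An oracle that supplied these ratios would give RMSE at most $\sqrt{2dA/n}+\gamma^T$. Good weights exist, but they cannot be found from $U$.
2. A state in these instances is a string of only $O(\log(dnT))$ bits.

### 4.1 Case Studies

**Example 1 (Two latent states).** Let $T_k$ be the Chebyshev polynomial of degree $k$, and take
$$p(z)=G(z)\Big(1-\frac{T_k(z)}{T_k(1/\gamma)}\Big).$$
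This is a polynomial of degree $k-1$. Both eigenvalues of $M$ lie in $[-1,1]$, and the bias is at most $3/T_k(1/\gamma)\le6e^{-k\sqrt{2/H}}$. Products of $O(\sqrt H\log(1/\varepsilon))$ ratios therefore replace the products of order $H\log(1/\varepsilon)$ ratios used by step-wise IS.

**Example 2 (Symmetric latent dynamics).** If $M$ is symmetric, the same polynomial has bias at most $\sqrt d/T_k(1/\gamma)$. The required degree is $O(\sqrt H\log(d/\varepsilon))$.

## 5 The Horizon Exponent of Weighting

A general latent matrix has complex eigenvalues, and these raise the required degree.

**Theorem 2 (Main result).** *Let $\alpha=d/(d+2)$. Then*
$$c\exp\Big(-C\,\frac{\log_An}{H^{\alpha}}\Big)\le\mathrm{Err}_{\rm w}(\mathcal P_d)\le C\exp\Big(-c\,\frac{\log_An}{H^{\alpha}}\Big).$$
*The lower bound holds for every $T$, over the block MDPs of Theorem 1. The upper bound holds whenever $T\ge\log_An$.*

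The exponent has a geometric origin. Near $1$, the eigenvalues of $d\times d$ stochastic matrices fill a wedge with exterior angle $\pi/\alpha$. The pole of $G$ is at distance about $1/H$ from the tip of this wedge. A polynomial needs degree of order $H^\alpha$ to separate such a point from the wedge.

### 5.1 Connections to Related Work

Existing hardness results for OPE (Jiang and Li, 2016; Foster et al., 2022; Jia et al., 2024) do not separate weighting from other estimators. Hu and Wager (2023) prove that truncated IS is rate optimal over mixing POMDPs, with no fixed bound on the number of hidden states. Hiding structure in a large observation space is a standard device, used by Robins and Ritov (1997), Wang et al. (2017) and Foster et al. (2022).

Replacing a Neumann series by Chebyshev or Faber polynomials is classical in numerical analysis (Eiermann et al., 1985). Spectral conditions have also been used to accelerate value iteration (Akian et al., 2022). Reductions from linear estimation to complex analysis appear in population recovery (Polyanskiy et al., 2017) and trace reconstruction (Nazarov and Peres, 2017).

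Our contributions here are the reduction from *all* weighting estimators to (3), and its solution over $\mathcal P_d$. The upper bound is uniform over non-diagonalizable matrices and loses no logarithmic factor.

## 6 Estimators That Are Nonlinear in the Rewards

Rewards can reveal the latent dynamics even when states and actions do not. For $d=2$ and $m_1\ne m_0$, identity (1) gives
$$R_{\pi_e}=m_0+\frac{\gamma(m_1-m_0)^2}{(m_1-m_0)-\gamma(m_2-m_1)}.$$
Three steps of IS thus determine the return at any horizon.

For general $d$, compute $\hat m_h=n^{-1}\sum_i\rho_{i,h}r_{i,h}$ for $h\le2d-2$. Choose a probability vector $\hat\nu$, a matrix $\hat M\in\mathcal P_d$ and a vector $\hat v\in[0,1]^d$ that minimize
$$\sum_{h\le 2d-2}|\hat\nu^\top\hat M^h\hat v-\hat m_h|.$$
Output $\hat\nu^\top G(\hat M)\hat v$.

The idea of extrapolating short IS estimates in low-rank MDPs is due to Sekhari et al. (2021). They obtained a sample size of order $H^{4d}$ for finite-horizon policy search. The next theorem gives a discounted version and shows that its exponent is exact for evaluation.

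**Theorem 3.** *If $T\ge2d-1$, then*
$$\mathrm{Err}_*(\mathcal P_d)\le3(4A)^d\,\frac{H^{2d-2}}{\sqrt n}.$$
*For any $T$, if $n\ge T^2H^{8d-8}$, then $\mathrm{Err}_*(\mathcal P_d)\ge cH^{2d-2}/\sqrt{nT}$.*

Theorems 2 and 3 together give the separation.

**Corollary 4.** *Consider block MDPs with two latent states, two actions, a uniform behavior policy and $w_{\pi_e/\pi_b}\le8$. For $\varepsilon$ below a universal constant, $O(H^4/\varepsilon^2)$ trajectories of length three suffice for RMSE $\varepsilon$. Every weighting estimator needs $\exp(\Omega(\sqrt H\log(1/\varepsilon)))$ trajectories, whatever their length.*

One might try to repair a weighting estimator with quadratic or higher-order corrections. Corrections of low degree do not suffice.

**Theorem 5.** *Let $\hat R$ be a polynomial of degree at most $D\ge1$ in the rewards, with coefficients that are arbitrary functions of $U$. Its worst-case RMSE over $\mathcal P_2$ is at least*
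$$\frac1{20000}\exp\Big(-\frac{32\,D\,\lceil\log_A(2nT)\rceil}{\sqrt H}\Big).$$

With polynomially many transitions, small constant error therefore requires degree $\Omega(\sqrt H/\log H)$.

## 7 Weighting with a Realizable Q-Function Class

The results so far use no value-function class. We now turn to the protocol of Uehara et al. (2020). The data are $n$ i.i.d. tuples $(s,a,r,s')$, and $d_0$ is known. The ratio $w_{\pi_e/\pi_b}$ of the target occupancy to the data distribution is at most $C_w$.

In this section rewards are deterministic and lie in $[-1,1]$. We assume
$$Q^{\pi_e}\in\mathcal F=\{tf:|t|\le1\}$$
for a known $f$ with $\|f\|_\infty\le1$. This is the simplest nontrivial convex symmetric class.

Consider minimax Q-function learning (MQL; Uehara et al., 2020) with the single discriminator $\operatorname{sign}(r)$:
$$\hat t=\arg\min_{|t|\le1}\Big|\mathbb E_n\big[\operatorname{sign}(r)\{r+\gamma tf(s',\pi_e)-tf(s,a)\}\big]\Big|.$$
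Here $\mathbb E_n$ is the sample mean and $f(s,\pi_e)=\mathbb E_{a\sim\pi_e(s)}f(s,a)$. Break ties toward zero, and output $\hat R=\hat t\,(1-\gamma)\mathbb E_{d_0}[f(s,\pi_e)]$.

**Theorem 6.** *(a) On every MDP that satisfies these assumptions, $\hat R$ has RMSE at most $6C_w/\sqrt n$.*

*(b) Let $\gamma=1/2$ and $C_w=3$. For every $n$ there are a state space of size $4n^2+3$, an initial state and a function $f$ for which every weighting estimator has worst-case RMSE at least $1/100$.*

Part (b) applies to MWL with any weight class, discriminator class and regularizer chosen without the rewards. The symmetry between MWL and MQL thus breaks once the rewards are used to choose the discriminator. The construction adapts the planted-subset idea of Foster et al. (2022).

## 8 Discussions

**Why the bandit theory does not carry over.** The reward class in Sections 4–6 is convex, as Donoho's theorem requires. But the linear functional to be estimated depends on the unknown $M$. A weighting estimator must use one polynomial for all the matrices that $U$ cannot tell apart. A nonlinear estimator can learn the relevant eigenvalues from the rewards.

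**Scope.** Our lower bounds concern worst-case RMSE when the map from observations to latent states is unrestricted. They are consistent with the guarantees of MWL and FORE, which assume a weight class of small complexity. They show that such a class cannot be replaced by coverage, a known behavior policy and small latent dimension, although these conditions make the problem tractable. Our constants depend on $d$, and we have not determined the sharp behavior when $d$ grows with $H$.

## Appendix A: Proofs for Section 4

### A.1 The hard instances

Let $N=n^2(T+1)^2$ and $|\mathcal S|=dN$. An instance is specified by a matrix $M$, an initial latent distribution, a vector $u\in[-1,1]^d$ and a bijection $\sigma:[d]\times[N]\to\mathcal S$.

- In latent state $j$, the observed state is $\sigma(j,x)$. The *tag* $x$ is drawn uniformly from $[N]$, afresh at every step.
- The actions are $1,\dots,A$. The policy $\pi_b$ is uniform, and $\pi_e$ always plays action $1$.
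- Action $1$ pays a $\mathrm{Bernoulli}(1/2+u_j/4)$ reward and moves the latent state according to $M$.
- Every other action pays a $\mathrm{Bernoulli}(1/2)$ reward and resets the latent state uniformly.

This is a block MDP with latent matrix $M$. Under $\pi_b$, each latent state has probability at least $1/(2d)$ at every time $h\ge1$. At time $0$ the two policies have the same state distribution. Hence the state-action ratio is at most $2dA$ at every time, and so is $w_{\pi_e/\pi_b}$.

Draw $\sigma$ uniformly. Let $\mathcal E$ be the event that all $n(T+1)$ tags are distinct, and let $\bar{\mathbb E}$ denote expectation given $\mathcal E$.

**Lemma 7.** *Given $\mathcal E$, the observed states form a uniformly random tuple of distinct elements of $\mathcal S$. This tuple is independent of the latent states, actions and rewards, whose joint law is unchanged. Any estimator with worst-case RMSE at most $\varepsilon$ satisfies*
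$$\bar{\mathbb E}(\hat R-R_{\pi_e})^2\le2\varepsilon^2.\tag{4}$$

*Proof.* The tags and $\sigma$ are independent of the latent states, actions and rewards. On $\mathcal E$ the pairs $(j,x)$ are distinct. A uniform bijection maps any fixed tuple of distinct pairs to a uniform tuple of distinct states. Finally, $\Pr(\mathcal E)\ge1/2$ by a union bound, and $R_{\pi_e}$ does not depend on $\sigma$. ∎

In particular, the law of $U$ given $\mathcal E$ does not depend on $M$, on $u$ or on the initial distribution.

### A.2 Proof of Theorem 1

**Upper bound.** Since $\mathbb E[\rho_hr_h]=m_h$, the bias of (2) is at most $\|p(M)-G(M)\|$. For $h\le h'$,
$$\mathbb E[\rho_h\rho_{h'}]=\mathbb E[\rho_h^2]\le A^{h+1}.$$
Put $x_h=A^{(h+1)/2}|p_h|$. The variance of (2) is at most
$$\frac1n\sum_{h,h'}x_hx_{h'}A^{-|h-h'|/2}\le\frac{1+2^{-1/2}}{1-2^{-1/2}}\cdot\frac1n\sum_hx_h^2\le\frac6n\sum_hA^{h+1}p_h^2.$$

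**Lower bound.** Take a weighting estimator with worst-case RMSE $\varepsilon$. Let $\chi_{i,h}$ be the indicator of $a_{i,0}=\dots=a_{i,h}=1$, and define
$$p_h=\bar{\mathbb E}\sum_iw_{i,h}(U)\chi_{i,h}.$$
By Lemma 7, the polynomial $p$ is the same for all the instances of Section A.1. We bound the two terms of (3) at this $p$.

*The variance term.* Given $U$ and the latent states, the rewards are independent, each with variance at least $3/16$. By (4), $\bar{\mathbb E}\sum_{i,h}w_{i,h}^2\le32\varepsilon^2/3$. Cauchy–Schwarz gives
$$p_h^2\le nA^{-h-1}\,\bar{\mathbb E}\sum_iw_{i,h}^2.$$
Therefore $n^{-1}\sum_hA^{h+1}p_h^2\le11\varepsilon^2$.

*The bias term.* Start the instance in latent state $j$, so that $R_{\pi_e}=1/2+(G(M)u)_j/4$. If $\chi_{i,h}=1$, then
$$\bar{\mathbb E}[r_{i,h}\mid U]=1/2+(M^hu)_j/4.$$
If $\chi_{i,h}=0$, this conditional mean does not depend on $j$, because either the current action is not $1$ or a reset has occurred.

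Write $\Delta=p(M)-G(M)$. It follows that
$$\bar{\mathbb E}\hat R-R_{\pi_e}=(\Delta u)_j/4+\text{(a term that does not depend on }j).$$
By (4), the left side is at most $\sqrt2\,\varepsilon$ in absolute value. Subtract this identity for two starting states and maximize over $u$. Any two rows of $\Delta$ are then within $8\sqrt2\,\varepsilon$ in $\ell_1$.

For $M=I$ we have $\Delta=(p(1)-1)I$, so $|p(1)-1|\le4\sqrt2\,\varepsilon$. For general $M\in\mathcal P$, let $\mu$ be a stationary distribution. Then $\mu^\top\Delta=(p(1)-1)\mu^\top$ is a convex combination of the rows of $\Delta$, and its $\ell_1$ norm is at most $4\sqrt2\,\varepsilon$. Hence $\|\Delta\|\le12\sqrt2\,\varepsilon$.

Combining the two terms gives $\Psi(\mathcal P)^2\le(288+11)\varepsilon^2$. ∎

## Appendix B: Proofs for Section 5

Let $\varphi=\pi/2-\pi/d$ and $\beta=1/\alpha=1+2/d$. Define
$$E_k=\inf_{\deg p<k}\ \sup_{M\in\mathcal P_d}\|p(M)-G(M)\|.$$
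Since $G(M)$ is stochastic, the choice $p=0$ shows that $E_k\le1$.

### B.1 A lower bound on the approximation error

**Lemma 8.** *Let $W=\{1-te^{i\theta}:0\le t\le1/d,\ |\theta|\le\varphi\}$. If $\deg p<k$ and $|p-G|\le\eta$ on $W$, then*
$$\eta\ge\frac{\exp(-16dkH^{-\alpha})}{600d^2}.$$
*The same lower bound holds for $E_k$.*

*Proof.* The function $q=1-p/G$ is a polynomial of degree at most $k$. It satisfies $q(1/\gamma)=1$ and
$$|q(z)|\le\eta H|1-\gamma z|\le\eta\,(1+H|1-z|)\quad\text{for }z\in W.\tag{5}$$

For $0<|\xi|\le1$, define
$$\psi(\xi)=1+\frac{(1-\xi)^\beta}{4d\,\xi},$$
using the principal branch. For $\xi=e^{i\theta}$ with $0<\theta<2\pi$, we have $1-\xi=2\sin(\theta/2)e^{i(\theta-\pi)/2}$. Hence $|1-\psi(\xi)|\le1/d$ and
$$\arg(1-\psi(\xi))=(\pi-\theta)(1-\beta/2)\in[-\varphi,\varphi].$$
So $\psi$ maps the unit circle into $W$.

The function
$$\Lambda(\xi)=\frac{\xi^kq(\psi(\xi))}{(1+H^\alpha(1-\xi))^2}$$
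has a removable singularity at $0$. It is analytic in the unit disc and continuous on its closure.

On the circle, put $x=H^\alpha|1-\xi|$. The denominator has modulus at least $1+x^2$, because $\operatorname{Re}(1-\xi)\ge0$. By (5), the numerator has modulus at most $\eta(1+x^\beta/(4d))\le2\eta(1+x^2)$. The maximum principle gives $|\Lambda|\le2\eta$ on the disc.

By continuity, some $\xi_*\in(0,1)$ has $\psi(\xi_*)=1/\gamma$. With $t=(1-\xi_*)/\xi_*$,
$$\frac{\min(t^\beta,t)}2\le\frac{t^\beta}{(1+t)^{\beta-1}}=\frac{(1-\xi_*)^\beta}{\xi_*}=\frac{4d(1-\gamma)}{\gamma}\le\frac{8d}H.$$
Thus $t\le16dH^{-\alpha}$. Since $\xi_*\ge e^{-t}$ and $1-\xi_*\le t$,
$$2\eta\ge\Lambda(\xi_*)\ge\frac{\exp(-16dkH^{-\alpha})}{(1+16d)^2}.$$
This proves the first claim.

For the second, let $\omega=e^{2\pi i/d}$. Every convex combination of the powers of $\omega$ is an eigenvalue of a circulant matrix in $\mathcal P_d$. This convex hull contains $W$. That is immediate for $d=2$. For $d\ge3$, the triangle with vertices $1,\omega,0$ has angle $\varphi$ at $1$ and altitude $\sin(2\pi/d)\ge1/d$ from $1$, and the same holds for its mirror image. Finally, $|p(\lambda)-G(\lambda)|\le\|p(M)-G(M)\|$ for every eigenvalue $\lambda$ of $M$. ∎

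### B.2 A matching upper bound

We use two classical results.

**Fact 1** (Dmitriev and Dynkin, 1946). Every eigenvalue $\lambda\ne1$ of a matrix in $\mathcal P_d$ satisfies $|\arg(1-\lambda)|\le\varphi$.

**Fact 2** (Kövari and Pommerenke, 1967). Let $\Omega\subset\mathbb C$ be compact and convex, with more than one point. Let $\Phi$ map its complement conformally onto $\{|\zeta|>1\}$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Let the Faber polynomial $F_\ell$ be the polynomial part of $\Phi^\ell$ at infinity. Then $|F_\ell-\Phi^\ell|\le1$ outside $\Omega$.

By Fact 2 and the maximum principle, $|F_\ell|\le2$ on $\Omega$. Also, all zeros of $F_\ell$ lie in $\Omega$, since $|\Phi|>1$ outside.

**Lemma 9.** *For all $k\ge0$, $E_k\le C\exp(-ckH^{-\alpha})$.*

*Proof.* Put
$$\tau=\frac{1-\gamma}{2\gamma}\in\Big[\frac1{2H},\frac12\Big],\qquad z_0=1+\tau,\qquad z_*=1+2\tau=\frac1\gamma.$$
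Let
$$\Omega=\{z_0-te^{i\theta}:0\le t\le4,\ |\theta|\le\varphi\}.$$
This convex set is a translate of a set that depends only on $d$. By Fact 1, it contains the spectrum of every $M\in\mathcal P_d$.

*Step 1: a polynomial that separates $z_*$ from $\Omega$.* The map $\zeta\mapsto z_0+\zeta^\beta$ sends the open right half-plane into the complement of $\Omega$, because $\beta\pi/2=\pi-\varphi$. So $g(\zeta)=\log|\Phi(z_0+\zeta^\beta)|$ is positive and harmonic there, and $g(1)$ depends only on $d$. Harnack's inequality gives $g(t)\ge t\,g(1)$ for $0<t\le1$. Hence
$$\log|\Phi(z_*)|=g(\tau^\alpha)\ge cH^{-\alpha}.$$
Choose $\ell\le CH^\alpha$ with $|\Phi(z_*)|^\ell\ge5$, and set $q_0=F_\ell/F_\ell(z_*)$. Then $q_0(z_*)=1$ and $|q_0|\le1/2$ on $\Omega$. The coefficients of $q_0$ are real, since $\Omega$ is symmetric about the real axis.

*Step 2: a polynomial that decays away from $z_*$.* Every zero of $q_0$ has real part at most $z_0$. Factoring over the reals shows that $q_0$ has nonnegative coefficients in powers of $z-z_0$. It is therefore convex on $[z_0,\infty)$, and
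$$q_0'(z_*)\ge\frac{q_0(z_*)-q_0(z_0)}\tau\ge\frac1{2\tau}.$$
The polynomial
$$q_1(z)=\frac{1-q_0(z)}{q_0'(z_*)(z_*-z)}$$
thus satisfies $q_1(z_*)=1$ and $|q_1(z)|\le3\tau/|z_*-z|$ on $\Omega$.

For an integer $m\ge0$, let $q=q_0^mq_1^{d+1}$ and $p=G\cdot(1-q)$. Since $q(1/\gamma)=1$, the function $p$ is a polynomial of degree less than $(m+d+1)\ell$. Moreover,
$$\|p(M)-G(M)\|=\|G(M)q(M)\|\le\|q(M)\|.$$

*Step 3: $\|q(M)\|\le C2^{-m}$ for all $M\in\mathcal P_d$.* First let $d=2$. Then $M=\Pi+\lambda(I-\Pi)$ for a stochastic projection $\Pi$ and some $\lambda\in[-1,1]$. Since $|q_1|\le3$ on $\Omega$,
$$\|q(M)\|\le|q(1)|+2|q(\lambda)|\le81\cdot2^{-m}.$$

Now let $d\ge3$, so that $\sin\varphi\ge1/2$. By Fact 1, every eigenvalue of $M$ is at distance at least $\tau/2$ from $\partial\Omega$. Fix $z\in\partial\Omega$ and put $\varrho=|z-1|\ge\tau/2$. Define
$$B=((1+\varrho)I-M)^{-1},\qquad Y=(zI-M)B=I+(z-1-\varrho)B.$$
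The Neumann series gives $\|B\|\le1/\varrho$, so $\|Y\|\le3$. Each eigenvalue of $Y$ has the form $(z-\lambda)/(1+\varrho-\lambda)$, and its modulus is at least
$$\frac{|z-\lambda|}{|z-\lambda|+2\varrho}\ge\frac{\tau}{6\varrho}.$$
Thus $|\det Y|\ge(\tau/(6\varrho))^d$, and Cramer's rule gives $\|Y^{-1}\|\le C(\varrho/\tau)^d$. Therefore
$$\|(zI-M)^{-1}\|=\|BY^{-1}\|\le C\varrho^{-1}(\varrho/\tau)^d.$$

Since $\operatorname{Re}z\le z_0$, we have $|z_*-z|\ge\varrho$, and so $|q(z)|\le2^{-m}(3\tau/\varrho)^{d+1}$. Cauchy's formula now yields
$$\|q(M)\|\le C2^{-m}\oint_{\partial\Omega}\frac{\tau}{|z-1|^2}\,|dz|.$$
On the two straight sides $z=z_0-te^{\pm i\varphi}$, we have $|z-1|\ge\max(\tau/2,t-\tau)\ge(t+\tau)/5$. Each side contributes at most $25$ to the integral, and the arc contributes at most $1$. This completes Step 3.

Finally, take $m=\lfloor k/\ell\rfloor-d-1$ if this is nonnegative, and take $p=0$ otherwise. In both cases $E_k\le C2^{-k/\ell}$. ∎

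### B.3 Proof of Theorem 2

**Lower bound.** Let $k=\lceil\log_An\rceil$. For any $p$, Cauchy–Schwarz gives
$$\sum_{h\ge k}|p_h|\le\Big(A^{-k}\sum_hA^{h+1}p_h^2\Big)^{1/2}\le\Big(\frac1n\sum_hA^{h+1}p_h^2\Big)^{1/2}.$$
Since $\|M^h\|=1$, deleting these coefficients changes $p(M)$ by at most this amount. Hence $E_k\le\sqrt2\,\Psi(\mathcal P_d)$. Lemma 8 and Theorem 1 give the claim.

**Upper bound.** Let $k=\lfloor\log n/(2\log(6A))\rfloor$, so that $\frac18\log_An-1\le k\le T$. Take $p$ from Lemma 9, replacing it by $0$ if its error exceeds $1$.

Every point of $[-1,1]$ is an eigenvalue of some $M\in\mathcal P_d$, so $|p|\le2$ on $[-1,1]$. Bernstein's growth inequality then gives $|p|\le2(1+\sqrt2)^k$ on the unit circle. By Parseval's identity,
$$\sum_hA^{h+1}p_h^2\le4(6A)^k\le4\sqrt n.$$
Thus $\Psi(\mathcal P_d)^2\le C\exp(-ckH^{-\alpha})+4/\sqrt n$. The second term is absorbed by adjusting the constants, and Theorem 1 finishes the proof. ∎

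## Appendix C: Proofs for Section 6

### C.1 Proof of Theorem 3

**Upper bound.** Let $e_h=\hat\nu^\top\hat M^h\hat v-m_h$. The series
$$\sum_hm_hz^h=\nu^\top(I-zM)^{-1}v$$
is a polynomial of degree at most $d-1$ divided by $\det(I-zM)$. The same holds for the fitted model, and both determinants have the factor $1-z$. Hence
$$\sum_he_hz^h=\frac{X(z)}{Z(z)},\qquad Z(z)=(1-z)\prod_{j=1}^{2d-2}(1-\lambda_jz),$$
where $\deg X\le2d-2$ and $|\lambda_j|\le1$.

The polynomial $X$ is the truncation of $Z(z)\sum_he_hz^h$ at degree $2d-2$. The coefficients of $Z$ have $\ell_1$ norm at most $2^{2d-1}$, and $|Z(\gamma)|\ge H^{-(2d-1)}$. Therefore
$$|\hat R-R_{\pi_e}|=\frac{|X(\gamma)|}{H|Z(\gamma)|}\le2^{2d-1}H^{2d-2}\sum_{h\le2d-2}|e_h|.$$
The true model is feasible in the fit, so the last sum is at most $2\sum_{h\le2d-2}|\hat m_h-m_h|$. The $L^2$ norm of this quantity is at most
$$\frac2{\sqrt n}\sum_{h\le2d-2}A^{(h+1)/2}\le\frac{7A^{d-1/2}}{\sqrt n}.$$
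The claim follows because $7/\sqrt{4A}\le3$.

**Lower bound.** Let $L=2d-2$. For $0\le j\le L$, set
$$\lambda_j=1-\frac{j(1-\gamma)}{L\gamma}\in[0,1],\qquad b_j=2^{-L}(-1)^j\binom Lj.$$
Then $G(\lambda_j)=L/(L+j)$, so
$$\sum_jb_jG(\lambda_j)=2^{-L}L\int_0^1x^{L-1}(1-x)^L\,dx\ge c.\tag{6}$$
The points $\lambda_j$ are equally spaced, with spacing at most $1/H$. The mean value theorem for finite differences gives
$$\Big|\sum_jb_j\lambda_j^h\Big|\le(h/H)^L.\tag{7}$$

We build two instances as in Section A.1, both with uniform initial distribution $\nu$. Label the latent states $\{0,1,\dots,d-1\}$ in the first and $\{0,d,\dots,L\}$ in the second. State $0$ is absorbing under $M$. Each other state $j$ stays put with probability $\lambda_j$ and otherwise moves to $0$. Thus
$$\nu^\top M^hu=u_0+\frac1d\sum_{j\ne0}(u_j-u_0)\lambda_j^h.$$

Fix $0<\eta\le1/(dT)$. In the first instance take $u_0=\eta b_0$ and $u_j=\eta(b_0+db_j)$. In the second take $u_0=0$ and $u_j=-\eta db_j$. Then $\|u\|_\infty\le\eta d$, and the two sequences $\nu^\top M^hu$ differ by $\eta\sum_jb_j\lambda_j^h$. By (6), the two returns differ by at least $c\eta$.

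Condition on $\mathcal E$ and on $U$, and consider one trajectory with latent states $j_h$. Put $y_h=2r_h-1$ and $x_h=\mathbf 1\{a_h=1\}u_{j_h}/2$. The density of $y$ with respect to independent fair signs is
$$\bar{\mathbb E}\Big[\prod_h(1+y_hx_h)\,\Big|\,U\Big].$$
Since $\sum_h|x_h|\le1/2$, this density is at least $1/2$. It differs from $1+\sum_hy_h\bar{\mathbb E}[x_h|U]$ by at most $(\eta dT)^2$.

Let $\ell_h$ be the number of consecutive plays of action $1$ immediately before time $h$. Given $U$, the latent state $j_h$ has law $\nu^\top M^{\ell_h}$. By (7), the $\chi^2$ divergence between the two conditional laws of $y$ is at most
$$C\eta^2\sum_{h<T}(\ell_h/H)^{2L}+C\eta^4T^4.$$

Since $\Pr(\ell_h\ge\ell)\le2^{-\ell}$, the KL divergence between the two datasets given $\mathcal E$ is at most
$$Cn\,(T\eta^2H^{-2L}+\eta^4T^4).$$
Choose $\eta=c'H^L/\sqrt{nT}$, with $c'$ small in terms of $d$. When $n\ge T^2H^{4L}$, this choice satisfies $\eta\le1/(dT)$ and makes the divergence at most $1/2$. By Pinsker's inequality and Le Cam's two-point argument, every estimator has conditional RMSE at least $c\eta$ on one of the two instances. Inequality (4) completes the proof. ∎

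### C.2 Proof of Theorem 5

Use Section A.1 with $d=2$, $u=(1,-1)$ and initial latent state $1$. Let $M$ switch the latent state with probability $(1-\lambda)/2$, where $\lambda\in[0,1]$. Then $R_{\pi_e}=1/2+G(\lambda)/4$.

Let $k=\lceil\log_A(2nT)\rceil$. Let $\mathcal E'$ be the event that no trajectory plays action $1$ on $k$ consecutive steps. This event is independent of $\mathcal E$ and has probability at least $1-nTA^{-k}\ge1/2$.

Condition on $\mathcal E\cap\mathcal E'$ and on $U$. The resets cut the latent paths into independent segments, each of which uses $M$ fewer than $k$ times. A monomial of degree at most $D$ in the rewards involves at most $D$ segments. Its conditional mean is therefore a polynomial in $\lambda$ of degree less than $Dk$.

The conditional law of $U$ does not depend on $\lambda$. Hence
$$p(\lambda)=4\,\mathbb E[\hat R\mid\mathcal E\cap\mathcal E']-2$$
is also a polynomial of degree less than $Dk$. If the worst-case RMSE is $\varepsilon$, then $\Pr(\mathcal E\cap\mathcal E')\ge1/4$ gives $|p-G|\le8\varepsilon$ on $[0,1]$. Lemma 8 with $d=2$ yields $8\varepsilon\ge\exp(-32Dk/\sqrt H)/2400$. ∎

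## Appendix D: Proofs for Section 7

**Proof of Theorem 6(a).** Write $Q^{\pi_e}=t_*f$, and define
$$\delta=f(s,a)-\gamma f(s',\pi_e),\qquad\bar\delta=\mathbb E[\delta\mid s,a].$$
Rewards are deterministic, so the Bellman equation gives $r=t_*\bar\delta$. If $t_*=0$, then $\hat t=0$ and the estimate is exact. Assume $t_*\ne0$.

Let $L(t)=\mathbb E[\operatorname{sign}(r)(r-t\delta)]$, and let $L_n$ be its empirical version. Then
$$|L(t)|=|t-t_*|\,\mathbb E|\bar\delta|.$$
Put $\Gamma=\sup_{|t|\le1}|L_n(t)-L(t)|$. Since $|r|\le1$ and $|\delta|\le2$, we have $(\mathbb E\Gamma^2)^{1/2}\le3/\sqrt n$. By the definition of $\hat t$,
$$|L(\hat t)|\le|L_n(t_*)|+\Gamma\le2\Gamma.$$

The flow equation for the discounted occupancy gives
$$(1-\gamma)\big|\mathbb E_{d_0}[f(s,\pi_e)]\big|=\big|\mathbb E[w_{\pi_e/\pi_b}\bar\delta]\big|\le C_w\,\mathbb E|\bar\delta|.$$
Hence $|\hat R-R_{\pi_e}|\le C_w|L(\hat t)|\le2C_w\Gamma$. ∎

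**Proof of Theorem 6(b).** There is one action. The states are an initial state $s_0$, two absorbing states $\bot$ and $\top$, and $4n^2$ middle states. The middle states are $\sigma(j,x)$, for a group $j\in[4]$, a tag $x\in[n^2]$ and an unknown bijection $\sigma$. Set
$$f(s_0)=\tfrac18,\qquad f(\text{middle})=\tfrac14,\qquad f(\bot)=0,\qquad f(\top)=1.$$

State $s_0$ moves to a uniform member of group 1. Group 1 moves to $\bot$, and group 4 moves to $\top$. The other groups depend on a parameter $\kappa\in\{1,1/2\}$:

- If $\kappa=1$, group 2 moves to $\bot$ and group 3 moves to $\top$.
- If $\kappa=1/2$, both groups move to $\bot$ or $\top$ with equal probability.

The reward function is $t(f-\gamma Pf)$, which lies in $[-1,1]$. Thus $Q^{\pi_e}=tf$ and $R_{\pi_e}=t/16$.

The data distribution puts mass $1/3$ on each of $s_0$ and $\bot$, and spreads the rest uniformly over the middle states. The target occupancy is $1/2$ on $s_0$, $1/4$ on group 1 and $1/4$ on $\bot$. Hence $w_{\pi_e/\pi_b}\le3$.

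Draw $\sigma$ uniformly. Each tuple contains at most one middle state, so all tags in the sample are distinct with probability at least $1/2$. Condition on this event. As in Lemma 7, the observed middle states then carry no information about their groups. A sampled middle state moves to $\bot$ with probability $1/2$ under either value of $\kappa$. The law of $U$, which includes the next states, is therefore the same for all $(\kappa,t)$.

Given $U$, the mean reward of a tuple is $\kappa t/4$ if it goes from a middle state to $\bot$. It is $-\kappa t/4$ if the tuple goes from a middle state to $\top$, and $0$ otherwise. So the conditional mean of any weighting estimator depends on $(\kappa,t)$ only through $\kappa t$.

The choices $(\kappa,t)=(1,1/2)$ and $(1/2,1)$ have the same product, but their returns are $1/32$ and $1/16$. One of them has conditional bias at least $1/64$. For some $\sigma$, the RMSE is therefore at least $1/(64\sqrt2)>1/100$. ∎
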